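# A LAGRANGIAN APPROACH TO THE CONVERGENCE OF THE SMOOTHING IMPLICIT FUNCTION METHOD FOR TRAINING SPARSE NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Cui and Chen for the smoothing implicit function method, which trains sparse neural networks by bilevel optimization with a convex majorant. The solution of the linear system computed by the method is treated as a fixed Lagrange multiplier. One application of the chain rule then bounds the gradient error, with no comparison of two linear systems or two inverse matrices. The proof covers the original theorem, and also allows square summable tolerances and a doubled range of stepsizes.

**Key words.** Bilevel optimization, convex majorant, smoothing method, inexact gradient, Lagrangian

**AMS subject classifications.** 90C30, 90C33, 90C90

## 1. Introduction.

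We study the method of Cui and Chen [4] for selecting the regularization hyperparameters of a sparse feed-forward neural network. Let $u=(w,b)\in\mathbb R^q$ collect the weight matrices $W_1,\dots,W_L$ and the biases. Write $F(u)$ and $H(u)$ for the mean squared errors on the validation and training data, respectively. The activation function $\sigma$ is of class $C^2$, and hence so are $F$ and $H$.

Fix $\gamma,\mu>0$ and a box $\Omega=[\underline u,\overline u]\subset\mathbb R^q$ with $\underline u<\overline u$. For $y=(\lambda,z)\in\Gamma:=\mathbb R^r_+\times\Omega$ with $\lambda=(\alpha^\ell_j)$, the smoothed group sparse regularizer and the convex majorant are

$$
\begin{aligned}
Q_\mu(w;\lambda)&=\sum_{\ell,j}\alpha_j^\ell\sqrt{\|(W_\ell)_{\cdot j}\|^2+\mu},\\
G_\mu(u;y)&=H(z)+\nabla H(z)^\top(u-z)+\frac\gamma2\|u-z\|^2+Q_\mu(w;\lambda).
\end{aligned}
$$

The method is designed for the bilevel problem

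$$
\min_{y,u}\ F(u)\qquad\text{s.t.}\quad y\in\Gamma,\quad u=\operatorname*{argmin}_{u'\in\Omega}G_\mu(u';y). \tag{1.1}
$$

It smooths the optimality condition of the lower level problem and takes inexact projected gradient steps in $y$. After comparing the minimizers of several formulations, Cui and Chen arrive at their main convergence result [4, Theorem 4.10]: all accumulation points of the iterates are stationary for the smoothed problem. This is the theorem proved here.

The proof in [4] follows the plan of Pedregosa [8], which is to bound the gradient error and then use a descent inequality. Most of the work lies in the first part. It involves a nonsingularity argument from the theory of variational inequalities, determinant bounds for inverse Jacobians, and a perturbation theorem for linear systems.

Related error bounds are given by Grazzi et al. [6] for contractive fixed point equations, and by Ehrhardt and Roberts [5] for strongly convex lower level problems. The proof in [5] goes through four lemmas and the Lipschitz continuity of the inverse Hessian. Both [4] and [5] compare the linear system at the computed lower level solution with the one at the exact solution.

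We keep the two-part plan but omit this comparison. On the graph of the lower level solution, the objective equals the Lagrangian for *every* multiplier, so we may differentiate it with the multiplier that the method has actually computed.

This device is classical in optimal control and shape optimization; see Céa [3]. In bilevel optimization, Gu, Wu and Yang [7, Theorem 2] give a related bound on the norm of the exact gradient in terms of the partial gradients of a Lagrangian. The use of a contraction to bound the inverse Jacobian is as in [6], and the descent argument is standard. None of these tools is new. What we obtain by combining them is the following.

(i) We prove [4, Theorem 4.10] from one contraction estimate, one chain rule identity and one descent inequality. No lemma of [4] and no earlier gradient error bound is used.

(ii) The same proof works under weaker conditions on the parameters, the tolerances and the stepsize.

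(iii) The same identity shows that the Lipschitz constant in the stepsize condition exists when $\sigma''$ is locally Lipschitz. An example shows that for a general $C^2$ activation its existence has to be read as a hypothesis.

Section 2 contains the two lemmas. Section 3 proves the theorem and discusses its assumptions, and Section 4 concludes. The smoothing function is described in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $J$ denotes a Jacobian, and $I$ an identity matrix. For a closed convex set $S$, $\Pi_S$ is the projection onto $S$ and $N_S(x)=\{v: v^\top(x'-x)\le0\ \ \forall x'\in S\}$.

## 2. Smoothing approximation of problem (1.1).

Fix $\tau>0$ and let

$$\phi(y,u):=\nabla_uG_\mu(u;y)=\nabla H(z)+\gamma(u-z)+\nabla_uQ_\mu(w;\lambda).$$

The lower level problem is equivalent to $u=\Pi_\Omega(u-\tau\phi(y,u))$. In [4], $\Pi_\Omega$ is replaced by a $C^1$ map $\Psi_\nu$, $\nu\in(0,1]$. As checked in the Appendix, for all $x,x'\in\mathbb R^q$,

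$$
\|\Psi_\nu(x)-\Pi_\Omega(x)\|_\infty\le\frac\nu2,\qquad \|J\Psi_\nu(x)\|\le1,\qquad \|J\Psi_\nu(x)-J\Psi_\nu(x')\|\le\frac2\nu\|x-x'\|. \tag{2.1}
$$

The smoothed equation is

$$\Phi_\nu(y,u):=u-\Psi_\nu(u-\tau\phi(y,u))=0.$$

The map $\Phi_\nu$ is $C^1$ on $\mathbb R^{r+q}\times\mathbb R^q$. Since $\Psi_\nu$ is bounded, $\Phi_\nu(y,\cdot)$ has a zero for every $y$ by Brouwer's theorem.

Fix $\bar\nu\in(0,1]$ and a convex compact set $U\subset\mathbb R^r_+$, and put $K:=U\times\Omega$. Let $B\supseteq\Omega$ be a compact box containing the zeros of $\Phi_\nu(y,\cdot)$ for all $y\in K$ and $\nu\in[\bar\nu,1]$. Let $L_Q$ be an upper bound for $\|\nabla_u^2Q_\mu\|$ on $U\times B$, for example a Lipschitz constant of $\nabla Q_\mu$ there.

Throughout, $\nu\in[\bar\nu,1]$. All constants, including those in $O(\cdot)$, are uniform in $\nu$, $y\in K$ and $u\in B$.

**LEMMA 2.1.** *Assume that $\tau(\gamma+L_Q)<2$. There is $c>0$ such that, for $y\in K$ and $u,u'\in B$,*

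$$
\|(J_u\Phi_\nu(y,u))^{-1}\|\le c,\qquad \|u-u'\|\le c\,\|\Phi_\nu(y,u)-\Phi_\nu(y,u')\|. \tag{2.2}
$$

*The zero $u_\nu(y)$ of $\Phi_\nu(y,\cdot)$ is unique and $C^1$ for $y$ near $K$. On $K$,*

$$
Ju_\nu(y)=-(J_u\Phi_\nu(y,u_\nu(y)))^{-1}J_y\Phi_\nu(y,u_\nu(y))=O(1). \tag{2.3}
$$

*Proof.* Since $Q_\mu(\cdot;\lambda)$ is convex, the symmetric matrix $\tau J_u\phi$ has its eigenvalues in $[\tau\gamma,\tau(\gamma+L_Q)]\subset(0,2)$. Thus $\|I-\tau J_u\phi\|\le\rho$ on $K\times B$ for some $\rho<1$, and (2.1) gives $\|I-J_u\Phi_\nu\|\le\rho$. The Neumann series and the mean value inequality yield (2.2) with $c=1/(1-\rho)$.

In particular, the zero is unique for $y\in K$. As $y'\to y$, the zeros of $\Phi_\nu(y',\cdot)$ stay in the bounded range of $\Psi_\nu$, so they tend to $u_\nu(y)$. The implicit function theorem now gives the remaining claims, because $\|J_y\Phi_\nu\|\le\tau\|J_y\phi\|=O(1)$. ∎

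The smoothed problem is therefore to minimize $\tilde F_\nu(y):=F(u_\nu(y))$. The next lemma is the key step.

**LEMMA 2.2.** *Assume that $\tau(\gamma+L_Q)<2$. There is $M>0$ such that, whenever $y\in K$, $u\in B$, $v\in\mathbb R^q$ and $\epsilon\in[0,1]$ satisfy*

$$\|\Phi_\nu(y,u)\|\le\epsilon,\qquad\|(J_u\Phi_\nu(y,u))^\top v-\nabla F(u)\|\le\epsilon,$$

*we have $\|\nabla\tilde F_\nu(y)+(J_y\Phi_\nu(y,u))^\top v\|\le M\epsilon$.*

*Proof.* Hold $v$ fixed and define the Lagrangian $\mathcal L:=F-v^\top\Phi_\nu$. Since $\Phi_\nu$ vanishes on the graph of $u_\nu$, we have $\tilde F_\nu(\cdot)=\mathcal L(\cdot,u_\nu(\cdot))$. By the chain rule,

$$
\nabla\tilde F_\nu(y)=\big[\,I,\ Ju_\nu(y)^\top\big]\,\nabla\mathcal L(y,u_\nu(y)). \tag{2.4}
$$

By (2.2), $v=O(1)$ and $u-u_\nu(y)=O(\epsilon)$. Moreover, $\nabla\mathcal L(y,\cdot)$ has Lipschitz constant $O(1)$ on $B$. Indeed,

$$
J\Phi_\nu=[\,0,\ I\,]-J\Psi_\nu(u-\tau\phi)\,\big([\,0,\ I\,]-\tau J\phi\big), \tag{2.5}
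$$

where $J\Psi_\nu$ is bounded and Lipschitz by (2.1). The same holds on $B$ for $\nabla F$, $\phi(y,\cdot)$ and $J\phi(y,\cdot)$, since $F,H\in C^2$ and $Q_\mu\in C^\infty$.

Hence we can replace $\nabla\mathcal L(y,u_\nu(y))$ by $\nabla\mathcal L(y,u)$ in (2.4) at a cost of $O(\epsilon)$:

$$
\nabla\tilde F_\nu(y)=\nabla_y\mathcal L(y,u)+Ju_\nu(y)^\top\nabla_u\mathcal L(y,u)+O(\epsilon).
$$

The first term is $-(J_y\Phi_\nu(y,u))^\top v$. The second is $O(\epsilon)$, since $\|\nabla_u\mathcal L(y,u)\|\le\epsilon$ by hypothesis. ∎

## 3. Smoothing implicit function method for problem (1.1).

### 3.1. Convergence of the method.

We recall [4, Algorithm 4.1]. Its stopping test is left out, since the theorem concerns the infinite sequence of iterates.

> **Algorithm 3.1** Smoothing implicit function method [4]
>
> **Input:** $0<\bar\nu\le\nu^0\le1$, $\ \theta,\delta_1>0$, $\ \delta_2,\epsilon_k\in(0,1)$, $\ y^0\in\Gamma$.
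>
> For $k=0,1,2,\dots$, with $y^k=(\lambda^k,z^k)$:
>
> 1. Take any $u^k$ with $\|\Phi_{\nu^k}(y^k,u^k)\|\le\epsilon_k$.
> 2. Take any $q^k$ with $\|(J_u\Phi_{\nu^k}(y^k,u^k))^\top q^k-\nabla F(u^k)\|\le\epsilon_k$.
> 3. Put $p^k=-(J_y\Phi_{\nu^k}(y^k,u^k))^\top q^k$ and $y^{k+1}=\Pi_\Gamma(y^k-\theta p^k)$.
> 4. Put $\nu^{k+1}=\max\{\bar\nu,\delta_2\nu^k\}$ if $\|y^{k+1}-y^k\|<\delta_1\nu^k$, and $\nu^{k+1}=\nu^k$ otherwise.

As in [4], the iterates are assumed to be bounded, and the stepsize is measured against a Lipschitz constant of $\nabla\tilde F_\nu$.

**ASSUMPTION 3.1.**

*(i) $\lambda^k\in U$ and $u^k\in B$ for all $k$.*

*(ii) $\tilde L>0$ is a Lipschitz constant of $\nabla\tilde F_\nu$ on $K$ for every $\nu\in[\bar\nu,1]$.*

**THEOREM 3.2.** *Suppose that Assumption 3.1 holds and that*

$$
\tau(\gamma+L_Q)<2,\qquad\theta<2/\tilde L,\qquad\sum_k\epsilon_k^2<\infty. \tag{3.1}
$$

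*Then $\nu^k=\bar\nu$ for all large $k$. Every accumulation point $(\tilde y,\tilde u)$ of $\{(y^k,u^k)\}$ satisfies $\tilde u=u_{\bar\nu}(\tilde y)$ and*

$$
0\in\nabla\tilde F_{\bar\nu}(\tilde y)+N_\Gamma(\tilde y), \tag{3.2}
$$

*where $\nabla\tilde F_{\bar\nu}(\tilde y)=\big(-(J_u\Phi_{\bar\nu}(\tilde y,\tilde u))^{-1}J_y\Phi_{\bar\nu}(\tilde y,\tilde u)\big)^\top\nabla F(\tilde u)$.*

*Proof.* The sequence $\{\nu^k\}$ is nonincreasing and lies in the finite set $\{\max\{\bar\nu,\delta_2^j\nu^0\}:j=0,1,\dots\}$. So it equals some $\nu$ for all large $k$, and we consider only such $k$.

Let $d^k:=y^{k+1}-y^k$. The projection in step 3 is characterized by

$$
(\theta p^k+d^k)^\top(y-y^{k+1})\ge0\qquad\forall\,y\in\Gamma. \tag{3.3}
$$

Taking $y=y^k$ gives $(p^k)^\top d^k\le-\|d^k\|^2/\theta$. Lemma 2.2 with $v=q^k$ gives $\|\nabla\tilde F_\nu(y^k)-p^k\|\le M\epsilon_k$. Put $a:=1/\theta-\tilde L/2>0$. Integrating $\nabla\tilde F_\nu$ along the segment $[y^k,y^{k+1}]\subset K$ (the descent lemma [1]), we obtain

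$$
\begin{aligned}
\tilde F_\nu(y^{k+1})-\tilde F_\nu(y^k)&\le\nabla\tilde F_\nu(y^k)^\top d^k+\frac{\tilde L}2\|d^k\|^2\\
&\le M\epsilon_k\|d^k\|-a\|d^k\|^2\ \le\ \frac{M^2}{2a}\epsilon_k^2-\frac a2\|d^k\|^2.
\end{aligned}
$$

Since $\tilde F_\nu\ge0$, summation over $k$ shows that $d^k\to0$. Step 4 then gives $\nu=\max\{\bar\nu,\delta_2\nu\}$, that is, $\nu=\bar\nu$.

Along a subsequence with $(y^k,u^k)\to(\tilde y,\tilde u)$, we have $y^{k+1}\to\tilde y$ and $p^k\to\nabla\tilde F_{\bar\nu}(\tilde y)$. Passing to the limit in (3.3) gives (3.2). Passing to the limit in step 1 gives $\Phi_{\bar\nu}(\tilde y,\tilde u)=0$. Hence $\tilde u=u_{\bar\nu}(\tilde y)$, and the gradient formula follows from (2.3). ∎

### 3.2. Relationship with the assumptions of Cui and Chen.

Nothing in this subsection is needed for the proof above.

*Remark 3.3.* The conditions of [4, Theorem 4.10] are

$$\tau\gamma<1,\qquad\gamma>L_Q,\qquad\theta\le1/\tilde L,\qquad\sum_k\epsilon_k<\infty,$$

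and they imply (3.1). The condition $\lambda^k\in U$ is [4, Assumption 4.6], where $U$ may be replaced by $U\cap\mathbb R^r_+$. The constant $\tilde L$ is that of [4, (4.15)].

The box $B$ makes explicit a convention of [4], which extends the analysis from $\Omega$ to a larger box and then keeps writing $\Omega$. By (2.1), $B=\Omega+[-\frac32,\frac32]^q$ always contains all the zeros and all the $u^k$. If $\Omega$ contains a point with $w=0$, this enlargement does not change $L_Q$, because $\|\nabla^2_uQ_\mu(w;\lambda)\|$ is largest at $w=0$.

*Remark 3.4.* The proof also covers the reading of [4] in which nothing is enlarged. In that reading, $u^k\in\Omega$, the bound $L_Q$ refers to $U\times\Omega$, and $u_\nu$ is taken to be single-valued with Assumption 3.1(ii) in force.

For the final value $\nu$ of $\nu^k$, compactness and uniqueness of the zero give $u^k-u_\nu(y^k)\to0$. So $u_\nu(y^k)$ eventually lies in a slightly larger box $B$, on which the strict inequality $\tau(\gamma+L_Q)<2$ persists by continuity. The proofs of Lemmas 2.1 and 2.2 apply at each $y\in K$ with $u_\nu(y)\in B$. The theorem uses them only at $y^k$ for large $k$ and at $\tilde y$.

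Identity (2.4) also provides the constant $\tilde L$ for activations such as the sigmoid used in [4].

**PROPOSITION 3.5.** *If $\tau(\gamma+L_Q)<2$ and $\sigma''$ is locally Lipschitz, then a constant $\tilde L$ as in Assumption 3.1(ii) exists.*

*Proof.* Given $y,y'\in K$, use (2.2) to choose $v=O(1)$ with $\nabla_u\mathcal L(y',u_\nu(y'))=0$. Then (2.4), applied at $y$ and at $y'$, gives

$$
\nabla\tilde F_\nu(y)-\nabla\tilde F_\nu(y')=\big[\,I,\ Ju_\nu(y)^\top\big]\big(\nabla\mathcal L(y,u_\nu(y))-\nabla\mathcal L(y',u_\nu(y'))\big).
$$

Now $\nabla^2H$ is Lipschitz on $\Omega$, so by (2.5) $\nabla\mathcal L$ has Lipschitz constant $O(1)$ on $K\times B$. Since $Ju_\nu=O(1)$ on the convex set $K$, the right-hand side is $O(\|y-y'\|)$. ∎

*Remark 3.6.* In [4, Proposition 4.7], the existence of $\tilde L$ is asserted for every $\sigma\in C^2$. It can fail in that generality, and the stepsize condition of [4] then has no meaning.

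Take a two-layer network of width one, $\sigma(t)=t+|t|^{5/2}$, all data equal to $(0,0)$, $\Omega=[-2,2]^4$ and $0\in U$. With $u=(w_1,w_2,b_1,b_2)$ we have $F=H=(w_2\sigma(b_1)+b_2)^2$. For large $\gamma$ and $z$ near $(0,1,0,1)$,

$$u_\nu(0,z)=z-\nabla H(z)/\gamma,\qquad\nabla_z\tilde F_\nu(0,z)=(I-\nabla^2H(z)/\gamma)\,\nabla F(u_\nu(0,z)).$$

Along $z=(0,1,t,1)$, every entry of the last two factors is Lipschitz in $t$, except for

$$\partial^2_{b_1}H=2\sigma'(t)^2+\tfrac{15}2(1+\sigma(t))|t|^{1/2}.$$

This entry multiplies $\partial_{b_1}F(u_\nu(0,z))$, which is close to $2$ at $t=0$ when $\gamma$ is large. Hence $\nabla\tilde F_\nu$ is not Lipschitz on $K$. Theorem 3.2 holds for every $\sigma\in C^2$ for which $\tilde L$ exists.

## 4. Conclusion.

Using the computed vector $q^k$ as a Lagrange multiplier reduces the gradient error estimate for the smoothing implicit function method to the chain rule. Since the smoothing parameter takes only finitely many values, a descent inequality for one fixed function completes the proof of the theorem of Cui and Chen. The argument requires only square summable tolerances and a stepsize below $2/\tilde L$.

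## REFERENCES

[1] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, 1999.

[2] W. Bian and X. Chen, *Anderson acceleration for nonsmooth fixed point problems*, SIAM J. Numer. Anal., 60 (2022), pp. 2565–2591.

[3] J. Céa, *Conception optimale ou identification de formes, calcul rapide de la dérivée directionnelle de la fonction coût*, RAIRO Modél. Math. Anal. Numér., 20 (1986), pp. 371–402.

[4] X. Cui and X. Chen, *Bilevel optimization with convex majorant approach for training sparse neural networks*, author version, https://www.polyu.edu.hk/ama/staff/xjchen/hyperSISC-0822.pdf.

[5] M.J. Ehrhardt and L. Roberts, *Analyzing inexact hypergradients for bilevel learning*, arXiv:2301.04764, (2023).

[6] R. Grazzi, L. Franceschi, M. Pontil and S. Salzo, *On the iteration complexity of hypergradient computation*, in International Conference on Machine Learning, 2020, pp. 3748–3758.

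[7] Z. Gu, Q. Wu and J. Yang, *SGHA: A single-loop fully first-order algorithm for nonconvex-strongly-convex bilevel optimization*, preprint, arXiv:2608.23211, (2026).

[8] F. Pedregosa, *Hyperparameter optimization with approximate gradient*, in International Conference on Machine Learning, 2016, pp. 737–746; corrected version, arXiv:1602.02355.

## 5. APPENDIX.

We verify (2.1). The smoothing $\varphi_\nu$ of $\max\{\cdot,0\}$ in [4, (7.1)] is due to Bian and Chen [2]. It is the $C^1$ function with $\varphi_\nu(0)=0$ whose derivative interpolates the points

$$(0,0),\qquad(\nu,1),\qquad(\nu+\sqrt\nu,\ 1+\sqrt\nu/2),\qquad(\nu+2\sqrt\nu,\ 1)$$

linearly and is constant on each of the two remaining half-lines. Thus $0\le\varphi_\nu'\le\frac32$, and $\varphi'_\nu$ has Lipschitz constant $1/\nu$. The difference $\max\{t,0\}-\varphi_\nu(t)$ rises from $0$ to $\nu/2$ on $[0,\nu]$, returns to $0$ at $\nu+2\sqrt\nu$, and vanishes elsewhere.

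The $i$th component of $\Psi_\nu(x)$ is

$$x_i+\varphi_\nu(\underline u_i-x_i)-\varphi_\nu(x_i-\overline u_i),$$

and the same expression with $\max\{\cdot,0\}$ in place of $\varphi_\nu$ gives $\Pi_\Omega(x)$. At most one of the two arguments of $\varphi_\nu$ is positive. Hence each component of $\Psi_\nu-\Pi_\Omega$ is at most $\nu/2$ in absolute value. Also, $J\Psi_\nu$ is diagonal, and its entries lie in $[-\frac12,1]$ and have Lipschitz constant at most $2/\nu$. This proves (2.1).
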